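\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{obs}{Observation}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Th}{\Theta_2^{\mathrm{P}}}
\newcommand{\MOS}{\textup{$C_{\max}$-\textsc{MOS}}}
\newcommand{\MOSD}{\textup{$C_{\max}$-\textsc{MOS-Dec}}}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\title{Individually Rational Makespan Minimization:\\
Short Proofs of Hardness and Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the scheduling problem of Chen, Durand, and Hatschka, in which $k$
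organizations pool identical machines and minimize the makespan, subject to no
organization finishing later than it could alone. Their main result is that the
problem is fixed-parameter tractable in $k$ plus the largest processing time.
We give a short elementary proof that needs no exchange argument and invokes no
external theorem.

They also show that the decision variant is $\Th$-complete under unary
encoding. We reprove this by a much shorter reduction. It uses only two
organizations, which confirms a conjecture of theirs.
\end{abstract}

\section{Introduction}

In multi-organizational scheduling (MOS), several parties bring their own
machines and jobs to a common pool~\cite{PRT}. A party has reason to stay only
if its jobs finish no later than under the best schedule it could run alone.
Chen, Durand, and Hatschka~\cite{CDH} call this requirement \emph{individual
rationality}, and write \MOS{} for the problem of minimizing the makespan
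subject to it.

Their analysis of this problem has two central theorems. The one they name as
their main result says that \MOS{} is fixed-parameter tractable (FPT) in
$\pmax+k$, where $\pmax$ is the largest processing time and $k$ is the number
of organizations. The other, which their abstract highlights, says that the
decision variant is $\Th$-complete.\footnote{$\Th$ contains the problems that a
polynomial-time algorithm can decide with a logarithmic number of calls to an
NP oracle. Hardness refers to polynomial-time many-one reductions.}

\paragraph{Main contributions.}
We give simpler proofs of both theorems at full strength.
\begin{itemize}
\item[--] \emph{Tractability (Theorem~\ref{thm:fpt}).} The proof in~\cite{CDH}
  uses two exchange lemmas to balance a schedule, the algorithm of Mnich and
  Wiese~\cite{MW} for the local optima, and integer programming in fixed
  dimension~\cite{Len}. We need none of these. We tie equal jobs into
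  \emph{bundles}, all of the same length. Bundles can be placed greedily, so
  only the few leftover jobs on each machine need to be chosen with care. That
  choice is a small system of equations with small coefficients, which we solve
  one binary digit at a time.
\item[--] \emph{Hardness (Theorem~\ref{thm:hard}).} The reduction
  in~\cite{CDH} has five organizations for each pair of \textsc{3-Partition}
  instances, and its analysis takes twelve claims. Ours has two organizations in
  total and takes two claims. For $k=2$, Chen et al.\ prove DP-hardness by a
  separate reduction and conjecture $\Th$-completeness.
  Theorem~\ref{thm:hard} proves that conjecture.
\end{itemize}

\paragraph{Related work.}
Pascual, Rzadca, and Trystram~\cite{PRT} introduced the multi-organizational
model. As noted in~\cite{CDH}, the local optima act as deadlines. With this
observation, Theorem~\ref{thm:fpt} can also be deduced from general machinery.
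One route is $n$-fold integer programming, applied to scheduling by Knop and
Kouteck\'y~\cite{KK} and to deadlines by, among others, Fischer, Golak, and
Mnich~\cite{FGM}. Another is the algorithm of Jansen, Ohnesorge, and
Schumacher~\cite{JOS} for vector bin packing with few item types. These results
are more general than ours, but in both routes the work lies inside the cited
algorithm. Section~\ref{sec:alg} contains the entire argument.

Our tools have precedents. Rohwedder~\cite{Roh} removes bundles of equal jobs
and reinserts them greedily to minimize the makespan on uniform machines. Koana
and Kumabe~\cite{KoKu} group bin packing configurations by their remainders and
prove an integer decomposition property for each group. Lemma~\ref{lem:bundle}
is closest to these two works; giving all bundles the same length reduces the
decomposition to counting, even with deadlines. Lemma~\ref{lem:halve} is the
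known digit-by-digit method for linear Diophantine equations, see Boudet and
Comon~\cite{BC} and the related halving algorithm of Jansen and
Rohwedder~\cite{JR}. We include its short proof.

For Theorem~\ref{thm:hard} we keep from~\cite{CDH} the containment argument, the
choice of \textsc{3-Partition}, and the use of long jobs that leave gaps of
prescribed size. Making a no-instance raise an optimum by a known amount is a
common way to apply Wagner's criterion~\cite{Wag}; see Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR}. Separating instances by the digits $i$ and
$i^2$ is the convexity trick of Behrend~\cite{Beh}.

\section{Preliminaries}

We write $\N=\{0,1,2,\dots\}$ and $[z]=\{1,\dots,z\}$. An instance has
organizations $O_1,\dots,O_k$, each owning at least one machine and a set of
jobs. There are $m$ machines, all identical, and $n$ jobs. Every job has a
positive integer processing time, or \emph{length}, of at most $\pmax$. As
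in~\cite{CDH}, the input is encoded in unary.

\paragraph{Schedules.}
A schedule runs each job without interruption on one machine, starting at
time $0$ or later, with no two jobs overlapping on a machine. The
\emph{load} of a machine is the total length of its jobs. The \emph{makespan}
of a schedule is the time at which its last job ends, and the makespan of $O_i$
is the time at which the last job of $O_i$ ends. Removing idle time delays no
job, so all optima below are integers of value at most $n\pmax$.

\paragraph{Individual rationality.}
A \emph{local schedule} of $O_i$ runs the jobs of $O_i$ on the machines of
$O_i$. Let $\OPT_i$ be the least makespan of such a schedule. A schedule of all
jobs on all machines is \emph{individually rational} if every $O_i$ has makespan
at most $\OPT_i$. Running optimal local schedules side by side gives one.

\paragraph{Central problems.}
\MOS{} asks for an individually rational schedule of least makespan. Its
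decision variant \MOSD{} also receives an integer $\tau$ and asks whether this
least makespan is at most $\tau$.

\paragraph{Two standard facts.}
These are used only for hardness. An instance of \textsc{3-Partition} consists
of a \emph{target} $B$ and $3q$ positive integers, its \emph{numbers}, with sum
$qB$. The question is whether the numbers split into $q$ triples of sum $B$.

\begin{fact}[Garey and Johnson~\cite{GJ}]\label{fact:3p}
\textup{\textsc{3-Partition}} is NP-complete under unary encoding.
\end{fact}

\begin{fact}[{Wagner~\cite{Wag}; see \cite[Lemma~3.3]{HHR}}]\label{fact:wagner}
Let $X$ be an NP-complete problem and let $Y$ be a decision problem. Suppose
that a polynomial-time function $g$ has the following property. For every list
$x_1,\dots,x_{2a}$ of instances of $X$ in which the yes-instances come first,
$g(x_1,\dots,x_{2a})$ is a yes-instance of $Y$ if and only if the list has an
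odd number of yes-instances. Then $Y$ is $\Th$-hard.
\end{fact}

\section{Minimizing the Makespan}

The two subsections can be read independently.

\subsection{General Complexity}

The idea of the reduction is to let a schedule skip the $i$th instance in a
list, at the price of a delay $i\eps$ for $O_1$. The best makespan of $O_1$ then
records the last no-instance. On its own, $O_1$ faces only the instances of even
index, and $O_2$ brings those of odd index. So $O_1$ loses nothing by
cooperating exactly when the last no-instance has even index.

\begin{theorem}\label{thm:hard}
\MOSD{} is $\Th$-complete under unary encoding, and remains so for $k=2$.
\end{theorem}

\begin{proof}
\textbf{Containment.} We follow~\cite{CDH}. It is an NP question whether the
organizations have local schedules whose makespans sum to at most a given value.
Binary search therefore finds $S=\sum_i\OPT_i\le n\pmax$ with logarithmically
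many queries. One more query asks for local schedules whose makespans sum to
$S$, together with a schedule of makespan at most $\tau$ in which no
organization finishes later than in its local schedule. These local schedules
are necessarily optimal, so the query decides the instance.

\medskip\noindent\textbf{Preparing the list.}
We apply Fact~\ref{fact:wagner} to unary \textsc{3-Partition}. Reverse the given
list and put three copies of a fixed no-instance in front. This gives a list
$Z_1,\dots,Z_\ell$ of odd length $\ell\ge5$ whose no-instances are exactly
$Z_1,\dots,Z_\mu$, for some unknown $\mu\ge3$. The number $\ell-\mu$ of
yes-instances is odd if and only if $\mu$ is even. We must therefore produce a
yes-instance of \MOSD{} exactly when $\mu$ is even.

Let $U$ be $3\ell^2+1$ plus the sum of all numbers in the list. Add
$U^3+i^2U^2+iU$ to every number of $Z_i$, and three times as much to its target.
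No answer changes. From now on $Z_i$ denotes the modified instance, with $3q_i$
numbers and target $B_i$. In base $U$, the target $B_i$ has four digits, of which
the leading three are $3$, $3i^2$, and $3i$. In particular, the targets are
distinct and $3U^3<B_i<4U^3$.

\begin{claim}\label{cl:sep}
Suppose that some numbers from the list and some copies of targets have total
sum $B_i$. Then they are either a single copy of $B_i$ or three numbers of $Z_i$.
\end{claim}

\begin{claimproof}
Every number exceeds $U^3$ and every target exceeds $3U^3$. So we have a single
target or at most three numbers. In the latter case, adding them in base $U$
causes no carries. Comparing digits shows that there are exactly three numbers,
and that the indices $j_1,j_2,j_3$ of their instances satisfy
$\sum_h j_h^2=3i^2$ and $\sum_h j_h=3i$. Hence $\sum_h(j_h-i)^2=0$.
\end{claimproof}

\noindent\textbf{Construction.}
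For readability we use fractional lengths and rescale at the end. Put
\[
Q=\sum_{i\in[\ell]}q_i,\qquad \eps=\frac1{2\ell Q},\qquad
T=\sum_{i\in[\ell]}q_i(B_i+i\eps),\qquad \tau=T+\ell\eps .
\]
Then $\lfloor\tau\rfloor=\sum_iq_iB_i$, because $(\ell Q+\ell)\eps<1$. For each
$i\in[\ell]$ we create the following jobs of \emph{class} $i$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Jobs of $O_1$ & Jobs of $O_2$\\
\midrule
every $i$ & $q_i$ \emph{frames} of length $T-B_i$ & \\
          & $q_i$ \emph{plugs} of length $B_i+i\eps$ & \\
\midrule
even $i$  & the \emph{items} of $Z_i$ & \\
\midrule
odd $i$   & $q_i$ \emph{blocks} of length $B_i$ & the \emph{items} of $Z_i$\\
          & & $q_i$ \emph{frames} of length $\tau-B_i$\\
\bottomrule
\end{tabular}
\end{center}
The items of $Z_i$ are $3q_i$ jobs whose lengths are the numbers of $Z_i$. Each
organization owns one machine for each of its frames, and $O_1$ owns one more.

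We analyze two settings at once. In the \emph{local} setting only the jobs and
machines of $O_1$ are present, and in the \emph{global} setting everything is.
In both, there is one more machine than there are frames, and
\begin{equation}\label{eq:volume}
\text{the items and blocks of class $i$ have total length }
B_i\cdot(\text{number of frames of class }i).
\end{equation}
Call class $i$ \emph{bad} if the items of $Z_i$ are present and $Z_i$ is a
no-instance. Class $2$ is bad in both settings.

\begin{claim}\label{cl:value}
In either setting, let $\nu$ be the largest bad class. Among the schedules of
makespan at most $\tau$, the least possible makespan of $O_1$ is $T+\nu\eps$.
\end{claim}

\begin{claimproof}
\emph{Upper bound.} Give each frame its own machine, on which it runs last. One
machine is spare. For a bad class, put a plug with each frame of $O_1$, a block
with each frame of $O_2$, and the items on the spare machine. For any other
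class $i$, put the plugs on the spare machine. Its items, if present, split into
triples of length $B_i$, so by~\eqref{eq:volume} we can distribute its blocks and
triples, one to each of its frames.

The spare machine has load at most $T$. A machine with a frame of $O_1$ has load
at most $T+\nu\eps\le\tau$. A machine with a class-$i$ frame of $O_2$ has load
$\tau$, and its other jobs end by time $B_i<T$.

\emph{Lower bound.} Take any schedule of makespan at most $\tau$. Since
$\tau>15U^3$, every frame is longer than $\tau-1-4U^3>\tau/2$. So the frames lie
on different machines, and exactly one machine has no frame.

Give frames weight $0$, and give every other job the integer part of its length
as its weight. A machine with a frame of class $i$ carries weight at most
$\lfloor B_i+\ell\eps\rfloor=B_i$. By~\eqref{eq:volume}, these bounds add up to
the weight of all items and blocks. The machine without a frame carries weight
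at most $\lfloor\tau\rfloor$, which is the weight of all plugs. Hence every
bound is attained. By Claim~\ref{cl:sep}, each frame of class $\nu$ shares its
machine with one plug, one block, or three items of total length $B_\nu$, in
each case of class $\nu$.

Class $\nu$ has $q_\nu$ more frames than blocks. Its items do not split into
$q_\nu$ triples of length $B_\nu$, so one of its frames shares a machine with a
plug. This is not a frame of $O_2$, as the load would then be $\tau+\nu\eps$.
Thus both jobs belong to $O_1$, and together they have length $T+\nu\eps$.
\end{claimproof}

\noindent\textbf{Correctness.}
Let $\lambda$ be the largest even integer with $\lambda\le\mu$.
Claim~\ref{cl:value} in the local setting gives $\OPT_1=T+\lambda\eps$. The jobs
of $O_2$ have total length $\tau$ times its number of machines, so
$\OPT_2\ge\tau$. A schedule of makespan at most $\tau$ is therefore individually
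rational if and only if $O_1$ has makespan at most $T+\lambda\eps$. By
Claim~\ref{cl:value} in the global setting, such a schedule exists if and only
if $\mu\le\lambda$, that is, if and only if $\mu$ is even.

Finally, multiply $\tau$ and all lengths by $2\ell Q$. We obtain $O(Q)$ jobs and
machines, and integers of value $O(\ell Q^2U^3)$. So the instance can be written
in unary in polynomial time.
\end{proof}

\subsection{Algorithmic Results}\label{sec:alg}

Both the local optima and the final schedule will come from the following
\emph{deadline problem}: given $m$ identical machines and a nonempty set of jobs
with deadlines in $\N$, find a schedule that meets all deadlines, or report that
there is none.

Two jobs have the same \emph{type} if they have the same length and the same
deadline. Number the types $1,\dots,D$ so that their deadlines satisfy
$d_1\le\dots\le d_D$. Let type $t$ consist of $N_t$ jobs of length $p_t$. We
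begin with the classical earliest-deadline rule~\cite{Jac}.

\begin{obs}\label{obs:edd}
A set of jobs can meet its deadlines on one machine if and only if, for every
$s\in[D]$, its jobs of types $1,\dots,s$ have total length at most $d_s$.
\end{obs}

\begin{proof}
The condition is necessary because all these jobs must end by $d_s$. If it
holds, run the jobs in order of type.
\end{proof}

Let $L=\pmax!$. A \emph{bundle} of type $t$ is a set of $L/p_t$ jobs of type
$t$, so every bundle has length $L$. The jobs on a machine split into bundles
and a \emph{remainder}, which we record as a vector $r\in\N^D$ counting
$r_t<L/p_t$ jobs of each type $t$. Define
\[
c_t(r)=\min_{t\le s\le D}
\left\lfloor\frac{d_s-(p_1r_1+\dots+p_sr_s)}{L}\right\rfloor .
\]
As we will see, this is the number of bundles of types $1,\dots,t$ for which $r$
leaves room. Let $R$ be the set of remainders with $c_1(r)\ge0$. Then
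$|R|\le L^D$, and $0\le c_1(r)\le\dots\le c_D(r)$ for all $r\in R$.

The first lemma says that only the total room on all machines matters.

\begin{lemma}\label{lem:bundle}
All deadlines can be met if and only if there are nonnegative integers $x_r$
for $r\in R$ and $y_t$ for $t\in[D]$ such that
\begin{align}
\sum_{r\in R}x_r&=m, \label{eq:machines}\\
\frac{L}{p_t}\,y_t+\sum_{r\in R}r_t\,x_r&=N_t
  &&\text{for all }t\in[D], \label{eq:jobs}\\
y_1+\dots+y_t&\le\sum_{r\in R}c_t(r)\,x_r
  &&\text{for all }t\in[D]. \label{eq:room}
\end{align}
A solution can be turned into a schedule in time polynomial in the input size
and $|R|$.
\end{lemma}

\begin{proof}
Consider a machine with remainder $r$ and $b_t$ bundles of each type $t$. By
Observation~\ref{obs:edd}, it can meet its deadlines if and only if
$L(b_1+\dots+b_s)\le d_s-(p_1r_1+\dots+p_sr_s)$ for all $s$. The sums
$b_1+\dots+b_s$ are integers and are nondecreasing in $s$, so this is equivalent
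to
\begin{equation}\label{eq:one}
b_1+\dots+b_t\le c_t(r)\qquad\text{for all }t\in[D].
\end{equation}

\noindent\textbf{(Only if).} Take a schedule that meets all deadlines.
By~\eqref{eq:one}, every machine has its remainder in $R$. Let $x_r$ count the
machines with remainder $r$, and let $y_t$ count the bundles of type $t$. Then
\eqref{eq:machines} counts machines, \eqref{eq:jobs} counts jobs, and
\eqref{eq:room} is the sum of~\eqref{eq:one} over all machines.

\smallskip\noindent\textbf{(If).} Give remainder $r$ to $x_r$ machines, for each
$r\in R$. By~\eqref{eq:jobs}, the other jobs form $y_t$ bundles of each type $t$.
Place these bundles one at a time in order of type. A bundle of type $t$ goes to
any machine that so far holds fewer than $c_t(r)$ bundles, where $r$ is the
remainder of that machine. Fewer than $y_1+\dots+y_t$ bundles have been placed at
this point, so such a machine exists by~\eqref{eq:room}. Since
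$0\le c_1(r)\le\dots\le c_t(r)$, a machine holds at most $c_t(r)$ bundles once
types $1,\dots,t$ have been placed. This is~\eqref{eq:one}.
\end{proof}

The second lemma solves small systems of equations with small coefficients.

\begin{lemma}\label{lem:halve}
Let $A\in\{0,\dots,\Delta\}^{u\times v}$ with $\Delta\ge1$, and let $w\in\N^u$.
We can find $x\in\N^v$ with $Ax=w$, or report that there is none, in time
$(v\Delta+1)^{O(u)}$ times a polynomial in the binary length of $w$.
\end{lemma}

\begin{proof}
Compute the set $P=\{Az: z\in\{0,1\}^v\}\subseteq\{0,\dots,v\Delta\}^u$ by adding
one column at a time, and store one $z$ for each element. Put
\[
V_0=\{w\},\qquad V_{j+1}=\N^u\cap\{(a-b)/2 : a\in V_j,\ b\in P\}.
\]
Every $x\in\N^v$ can be written as $z+2x'$ with $z\in\{0,1\}^v$ and
$x'\in\N^v$. So $V_j$ meets $\{Ax:x\in\N^v\}$ if and only if $V_{j+1}$ does. By
induction, $V_j\subseteq w/2^j-[0,v\Delta]^u$. Hence $|V_j|\le(v\Delta+1)^u$, and
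$V_j\subseteq\{0\}$ for the first $j$ with $2^j>\|w\|_\infty$. The system is
solvable if and only if this last set is nonempty. In that case we retrace the
steps from $x'=0$ to obtain $x$.
\end{proof}

We can now prove the main theorem of~\cite{CDH}.

\begin{theorem}\label{thm:fpt}
An instance $I$ of \MOS{} can be solved in time
$2^{O(k^2\pmax^4)}\cdot|I|^{O(1)}$. Thus \MOS{} is FPT in $\pmax+k$ and, since
$k\le m$, in $\pmax+m$.
\end{theorem}

\begin{proof}
We first solve the deadline problem with at most $k$ distinct deadlines, so that
$D\le k\pmax$. A remainder has total length less than $DL$, and
$\min_{s\ge t}\lfloor d_s/L\rfloor=\lfloor d_t/L\rfloor$. Therefore
$e_t(r)=\lfloor d_t/L\rfloor-c_t(r)$ lies in $\{0,\dots,D\}$.
Using~\eqref{eq:machines} and a slack variable $z_t\in\N$, we
rewrite~\eqref{eq:room} as
\[
y_1+\dots+y_t+z_t+\sum_{r\in R}e_t(r)\,x_r=m\lfloor d_t/L\rfloor .
\]
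The system of Lemma~\ref{lem:bundle} now has $2D+1$ equations, at most $L^D+2D$
variables, and coefficients in $\{0,\dots,\max(L,D)\}$. As $L\le2^{\pmax^2}$,
Lemmas~\ref{lem:bundle} and~\ref{lem:halve} solve the deadline problem within the
stated time bound.

To compute $\OPT_i$, take the jobs and machines of $O_i$ and find the least
common deadline in $\{0,\dots,n\pmax\}$ that can be met. Then take all jobs and
machines and, for $\tau=0,1,\dots,n\pmax$, give the jobs of each $O_i$ the
deadline $\min(\tau,\OPT_i)$. There are at most $k$ distinct deadlines, and a
schedule meets them if and only if it is individually rational with makespan at
most $\tau$. The first $\tau$ that succeeds yields an optimal schedule.
\end{proof}

The proof uses $k$ in the exponent only to bound the number of distinct
deadlines. It therefore also gives the two corollaries drawn in~\cite{CDH}.
First, \MOSD{} is FPT in $\tau$: we may assume $\pmax\le\tau$, and all deadlines
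are at most $\tau$. Second, \MOS{} is FPT in $\pmax+n_{\max}$, where $n_{\max}$ is
the largest number of jobs of one organization, because all deadlines are at
most $n_{\max}\pmax$.

\section{Conclusion}

Tractability of \MOS{} in $\pmax+k$ does not require balanced schedules: greedy
placement of equally long bundles suffices. Hardness for $\Th$ does not require
many organizations: a single local optimum can record the last no-instance of a
list. Chen et al.~\cite{CDH} also ask whether \MOS{} is FPT in $\pmax$ alone. We
do not settle this, since our system of equations grows with the number of
distinct local optima.

\end{document}
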